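# The Degree of Stable Threshold Features in Compressive Spectrum Sensing at Near-Linear Sampling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—A threshold feature senses a sparse spectrum without iterating: it evaluates a fixed polynomial of the measurements for each sub-channel and keeps the highest scores. The block threshold feature (BTF) uses quadratic scores. This paper determines the degree that the scores need in order to work at the sampling rate of iterative recovery. The guarantee is worst-case. At most $k$ of $N$ blocks are occupied, each with norm at most one, and arbitrarily weak users may be present. Every block of norm at least $1/R$ must outscore every idle block. For each $\epsilon>0$ there is $c>0$ such that, for large $k$ and $N\ge k^{2+\epsilon}$, any dictionary with at most $k^{1+c}$ rows needs degree at least $Rk^{3/2-\epsilon}$ to attain a normalized score margin of $\exp(-k^c)$. Conversely, a Gaussian dictionary with $k^{1+o(1)}$ rows attains margin $1/2$ with degree $Rk^{3/2+o(1)}$, provided that the block length and $\ln N$ are $k^{o(1)}$. In this regime the exponent is therefore exactly $3/2$, and dictionary learning cannot change it.

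**Index Terms**—Approximate degree, block sparsity, compressive sensing, dictionary learning, threshold feature, wideband spectrum sensing.

## I. INTRODUCTION

A cognitive radio has to find the occupied sub-channels of a wide band quickly and from few samples. When at most $k$ of $N$ sub-channels are occupied and each carries $d$ coefficients, $O(k(d+\ln N))$ linear measurements suffice for stable recovery of every spectrum [2], [3]. The standard decoders that reach this rate are iterative.

Lu, Xu, Wang and Tian [1] proposed to remove the iterations. Their BTF gives block $i$ the score $\|\mathbf D[i]^T\mathbf y\|_2^2$ and retains the $k$ best blocks. They train the dictionary $\mathbf D$ to reduce the loss of accuracy, and they close by asking for dictionaries that narrow the remaining gap to iterative methods.

Behind this lies a basic question. Suppose that both the dictionary and the scores may be learned, and that the scores may be statistics of any order. How high must the order be to work at the compressive sensing rate?

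Classical algebraic detectors suggest the answer $k$, since they identify the support with determinants of size $k+1$. We show that the answer is $k^{3/2+o(1)}$ in the worst-case model of Section II, once the score margin is required to be more than exponentially small.

### A. Related Work

Sufficient conditions for block thresholding appear in [1] and [4], and guarantees for random signals in [5]. Second-order and higher-order statistics of sub-Nyquist samples are used in [6] and [7].

The closest converse is due to Garg, Kleinberg and Peng [8]. For $k$-sparse vectors in $[-1,1]^N$, with $N$ at least a constant multiple of $k^3$, they show that a linear decoder with constant entrywise error needs $\Omega(k^2\log(N/k)/\log k)$ measurements for every dictionary. They also treat thresholded linear decoders. These results concern degree one. The quadratic lower bound of [9] allows any decoder, but relies on adversarial noise and a Gaussian dictionary. Low-degree bounds in statistics, such as [10], concern random instances. Here the dictionary is arbitrary and the lower bound needs no noise.

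The upper bounds in this paper come from classical ideas: the multivariate Jackson theorem of Newman and Shapiro [11], and Capon's detector [12]. The lower bound borrows the leverage reweighting of [13], the use of Markov-type inequalities in the polynomial method [14], moment matching as in [15], and the trace-exponential potential of [16].

### B. Our Contributions

1) *A converse for every dictionary:* For $N\ge k^{2+\epsilon}$, near-linear sampling and a margin that is not exponentially small, the degree is at least $Rk^{3/2-\epsilon}$. Explicit exponents are given for $k^{1+\beta}$ measurements with $0\le\beta<1/2$.

2) *The exact exponent:* The converse is attained at near-linear rates when $d+\ln N=k^{o(1)}$. Generic polynomial approximation of a Lipschitz decoder is thus optimal up to a factor $k^{o(1)}$.

3) *A smoothing theorem:* Averaging a bounded polynomial over suitable sparse interference shrinks its derivatives, and the operation can be repeated. The argument works for degrees above $k$, where a polynomial is no longer determined by its values on sparse signals.

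### C. Organization and Notations

Section II gives the model and the results. Section III develops the smoothing method, and Section IV concludes. The remaining proofs are in the appendices.

The $i$-th blocks of a vector and a matrix are $\mathbf x[i]$ and $\mathbf D[i]$. The number of nonzero blocks is $\|\mathbf x\|_{2,0}$, and the largest block norm is $\|\mathbf x\|_{2,\infty}$. The derivative in direction $\mathbf z$ is $\partial_{\mathbf z}$. We write $\|\nabla^rF(\mathbf y)\|$ for the maximum of $|\partial_{\mathbf z_1}\cdots\partial_{\mathbf z_r}F(\mathbf y)|$ over unit vectors. The total variation of a signed measure $\sigma$ is $\|\sigma\|$. The letter $C$ denotes absolute constants that may change from line to line.

## II. MODELS AND RECOVERY GUARANTEES

### A. Signal and System Models

The receiver observes $\mathbf y=\mathbf D\mathbf x$, where $\mathbf D\in\mathbb R^{m\times Nd}$ is arbitrary and $\mathbf x$ belongs to

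$$\mathcal X=\{\mathbf x\in\mathbb R^{Nd}:\ \|\mathbf x\|_{2,0}\le k,\ \|\mathbf x\|_{2,\infty}\le1\}.$$

Fix a dynamic range $R\ge1$. Block $i$ is *idle* if $\mathbf x[i]=0$ and *strong* if $\|\mathbf x[i]\|_2\ge1/R$. Weaker users may be present, and no decision about them is required.

*Definition 1 (Polynomial threshold feature):* A feature of degree $p$ is a family of real polynomials $f_1,\dots,f_N$ on $\mathbb R^m$ of total degree at most $p$. It is *valid* if, for all $\mathbf x\in\mathcal X$,

$$f_i(\mathbf D\mathbf x)-f_j(\mathbf D\mathbf x)>0\quad\text{whenever $i$ is strong and $j$ is idle.}\tag{1}$$

It has *margin* $\gamma>0$ if these differences are at least $\gamma$ and $|f_i(\mathbf D\mathbf x)|\le1$ for all $i$ and all $\mathbf x\in\mathcal X$.

For a valid feature, the $k$ highest scores include every strong block. BTF is a feature of degree two.

*Definition 2 (Block RIP):* The dictionary has the block restricted isometry property (RIP) if $\frac12\|\mathbf x\|_2^2\le\|\mathbf D\mathbf x\|_2^2\le\frac32\|\mathbf x\|_2^2$ whenever $\|\mathbf x\|_{2,0}\le2k$.

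There is an absolute constant $C_0$ such that a normalized Gaussian dictionary with $m\ge C_0k(d+\ln N)$ rows has this property with high probability [2], [3].

### B. The Degree of Threshold Features

The main result is the following converse.

**Theorem 1:** Fix an integer $L\ge2$, a number $0\le\beta<4/(L^2+L+2)$, and $\epsilon>0$. There are $c>0$ and $k_0$, depending only on $L,\beta,\epsilon$, with the following property. If

$$k\ge k_0,\qquad m\le k^{1+\beta},\qquad N\ge k^{2+\beta}\ln^2k,$$

then, for all $d$, $R$ and $\mathbf D$, every feature with margin at least $\exp(-k^c)$ has degree

$$p\ge R\,k^{\alpha_L(\beta)-\epsilon},\qquad \alpha_L(\beta)=\frac32-\frac1{L+1}-\frac{L^2+5L+2}{4(L+1)}\,\beta.\tag{2}$$

*Proof:* See Section III and Appendix A. ∎

The first three exponents are as follows.

| $L$ | Range | $\alpha_L(\beta)$ |
|---|---|---|
| 2 | $\beta<1/2$ | $7/6-4\beta/3$ |
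| 3 | $\beta<2/7$ | $5/4-13\beta/8$ |
| 4 | $\beta<2/11$ | $13/10-19\beta/10$ |

**Theorem 2:** Every dictionary with the block RIP admits a feature of degree at most $CRm\sqrt k$ with margin $1/2$. The margin persists under additive measurement noise of Euclidean norm at most $1/(10R)$.

*Proof:* See Appendix B. ∎

**Corollary 1:** Let $k\to\infty$, with $N\ge k^{2+\epsilon_0}$ for a fixed $\epsilon_0>0$. Suppose that

$$C_0k(d+\ln N)\le m\le k^{1+o(1)},\qquad \exp(-k^{o(1)})\le\gamma\le\tfrac12.$$

Uniformly in $R\ge1$, the least degree of a feature with margin $\gamma$, over all dictionaries with $m$ rows, is

$$R\,k^{3/2+o(1)}.$$

*Proof:* Theorem 2 gives the upper bound. For the lower bound, apply Theorem 1 with $L$ large and then with $\beta\in(0,\epsilon_0)$ and $\epsilon$ small. ∎

The margin hypothesis cannot be removed.

**Proposition 1:** For all $N,k,d,R$, some dictionary with $(2k+1)d$ rows admits a valid feature of degree $2k+2$.

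*Proof:* See Appendix C. ∎

**Corollary 2:** Fix $A>0$ and $0\le\beta<3/19$. There is $c>0$ such that, for large $k$, $N\ge k^{2+\beta}\ln^2k$ and $m\le k^{1+\beta}$, no dictionary admits a feature of degree at most $Ak$ with margin $\exp(-k^c)$.

*Proof:* In this range $\alpha_4(\beta)>1$. ∎

*Remark 1:* Under these hypotheses, no choice of sampling nodes or dictionary gives a determinantal score of degree $O(k)$ an inverse-polynomial margin. This remains true up to $k^{22/19-\epsilon}$ measurements.

*Remark 2:* The converse also applies to reconstruction. Suppose that a polynomial map $\hat{\mathbf x}$ satisfies $\|\hat{\mathbf x}(\mathbf D\mathbf x)-\mathbf x\|_{2,\infty}\le1/3$ on $\mathcal X$. Then the scores $\frac12\|\hat{\mathbf x}[i]\|_2^2$ have twice its degree and margin $1/6$ for $R=1$.

### C. Complexity Analysis

A decoder made of affine maps and $t$ layers of polynomial activations of degree $q\ge2$ has degree at most $q^t$. In the setting of Corollary 1 it therefore needs

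$$t\ge\log_qR+(\tfrac32-o(1))\log_qk,$$

whatever its width and weights. Theorem 1 is not a running-time bound, and it does not cover decoders that use internal divisions or comparisons. The polynomials of Theorem 2 are not claimed to be fast to evaluate.

## III. SMOOTHING BY SPARSE INTERFERENCE

Under the hypotheses of Theorem 1, set

$$M=k^{1+\beta},\quad \delta=\sqrt{k/M},\quad T=k/\sqrt M,\quad K=\lfloor k/(4L)\rfloor,\quad \Lambda=k^\eta.$$

The constant $\eta>0$ is chosen below. Throughout, $k$ is large in terms of $L,\beta,\epsilon,\eta$ only.

### A. Model Formulation

We first put the dictionary in a normal form. Let $\mathbf a_l$ be the first column of $\mathbf D[l]$.

**Lemma 1:** There are weights $w_l\in[0,1]$ and an inner product on the span $V$ of the atoms $\mathbf b_l=w_l\mathbf a_l$ such that $\|\mathbf b_l\|\le1$ and, after relabeling, $w_1=w_2=1$. The other indices contain $k-2$ disjoint sets, called *pools*, of size at least $0.9N/k$ each. A uniformly chosen atom $\mathbf b$ of any pool satisfies

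$$\frac{\mathbf I}{4M}\preceq\mathbb E\,\mathbf b\otimes\mathbf b\preceq\frac{\mathbf I}{M}.\tag{3}$$

*Proof:* See Appendix D. ∎

All norms on $V$ refer to this inner product. Inequality (3) also holds for a union of pools. If $\boldsymbol\Sigma$ is its middle term and $\mathbf z\in V$, then $\theta(\mathbf b)=\langle\boldsymbol\Sigma^{-1}\mathbf z,\mathbf b\rangle$ satisfies

$$\mathbf z=\mathbb E\,\theta(\mathbf b)\mathbf b,\qquad \mathbb E\,\theta^2\le4M\|\mathbf z\|^2,\qquad |\theta|\le4M\|\mathbf z\|.\tag{4}$$

*Definition 3:* For a set $I$ of pools, $Y_I$ consists of the sums $\sum_{i\in I}\xi_i\mathbf b^{(i)}$ with $|\xi_i|\le1$ and $\mathbf b^{(i)}$ an atom of pool $i$. The class $\mathcal F(I,\Omega,n)$ consists of the polynomials $F$ on $V$ of degree at most $p$ such that

$$\|\nabla^rF(\mathbf y)\|\le\Omega^r\qquad(\mathbf y\in Y_I,\ 0\le r\le n).$$

Every point of $Y_I$ is the measurement of a signal in $\mathcal X$ with at most $|I|$ occupied blocks. The degree supplies a first bound on derivatives.

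**Lemma 2:** Let $I,I'$ be disjoint sets of pools with $|I'|=K$. If $F$ has degree at most $p$ and $|F|\le1$ on $Y_{I\cup I'}$, then $F\in\mathcal F(I,\Lambda p/T,K)$.

*Proof:* See Appendix D. ∎

We use two consequences of Markov's coefficient inequality [17]. It states that a polynomial $h$ of degree at most $q$ satisfies

$$|h^{(r)}(0)|\le q^r\max_{[-1,1]}|h|.\tag{5}$$

First, let $q\ge2$ be an integer and $s>0$. By (5) and the Hahn–Banach and Riesz theorems, there is a signed measure $\pi_{q,s}$ on $[-s,s]$, with $\|\pi_{q,s}\|\le q/s$, that represents $h\mapsto h'(0)$ on polynomials of degree below $q$. Its total mass is zero. For every polynomial $h$, Taylor's theorem gives

$$\Big|h'(0)-\int h\,d\pi_{q,s}\Big|\le\frac qs\,\frac{s^q}{q!}\max_{[-s,s]}|h^{(q)}|.\tag{6}$$

Second, let $\Phi$ be a polynomial on $\mathbb R^r$ and put $\varphi_{\mathbf t}(\lambda)=\Phi(\lambda\mathbf t)$. For independent uniform signs $t_i$,

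$$\partial_1\cdots\partial_r\Phi(0)=\frac1{r!}\,\mathbb E\big[t_1\cdots t_r\,\varphi_{\mathbf t}^{(r)}(0)\big].$$

Hence

$$\max_{\mathbf t\in\{\pm1\}^r}|\varphi_{\mathbf t}^{(r)}(0)|\le B^r\quad\Longrightarrow\quad|\partial_1\cdots\partial_r\Phi(0)|\le(eB/r)^r.\tag{7}$$

By (5), this applies with $B=p$ when $\Phi$ has degree at most $p$ and $|\Phi|\le1$ on $[-1,1]^r$.

### B. One Round of Smoothing

**Theorem 3:** Let $I,I'$ be disjoint sets of pools with $|I'|=2K$. Suppose that

$$0<a\le1,\qquad \Omega a\ge1,\qquad n'\ge1,\qquad \Lambda(n'+\Omega^2a^2)\le n\le K.$$

There is a random vector $\mathbf w\in Y_{I'}$ such that, for every $F\in\mathcal F(I\cup I',\Omega,n)$, the average $\mathbb E F(\cdot+\mathbf w)$ belongs to $\mathcal F(I,\Omega',n')$, where

$$\Omega'=\Lambda\max\Big\{\frac{\sqrt{n'}}{a\delta},\ \Omega\,\frac{\sqrt{pa}}T\Big\}.\tag{8}$$

*Proof:* See Appendix E. ∎

*Remark 3:* The second term of (8) explains the exponent. At near-linear rates, $T$ is about $\sqrt k$ and the useful interference amplitude $a$ is about $1/(RT)$. A round then contracts the derivative bound when $p$ is below $RT^3$, which is about $Rk^{3/2}$.

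### C. Convergence Analysis

**Lemma 3:** Let $\epsilon$ be sufficiently small in terms of $L,\beta$, and let $\eta$ be sufficiently small in terms of $L,\beta,\epsilon$. Put $p=Rk^{\alpha_L(\beta)-\epsilon}$. There are a set $I$ of at most $k/2$ pools and a random $\mathbf w\in Y_I$ with the following property. If $F$ has degree at most $p$ and $|F|\le1$ on $Y_I$, then $\bar F=\mathbb EF(\cdot+\mathbf w)$ satisfies

$$\|\nabla^r\bar F(0)\|\le(RT/\Lambda)^r\qquad(0\le r\le\Lambda).$$

*Proof:* The hypothesis on $\beta$ implies $\beta L<1$ and $\beta L(L-1)<4$. Therefore

$$\rho=\big(k\delta^{L(L-1)/2}\big)^{1/(L+1)}$$

is a positive power of $k$. Direct substitution gives $p=Rk^{3/2-\epsilon}\delta^{L+1}/\rho$.

We choose the parameters backwards. Set $\Omega_0=RT/\Lambda$ and $n_0=\Lambda$. For $1\le j\le L-1$, set

$$a_j=\frac{\Lambda\sqrt{n_{j-1}}}{\delta\Omega_{j-1}},\qquad \Omega_j=\frac{T\Omega_{j-1}}{\Lambda\sqrt{pa_j}},\qquad n_j=\Lambda(n_{j-1}+\Omega_j^2a_j^2).$$

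With amplitude $a_j$, formula (8) takes $(\Omega_j,n_j)$ to $(\Omega_{j-1},n_{j-1})$. It remains to check the hypotheses of Theorem 3.

Write $X\approx Y$ when $X/Y$ lies between two powers of $\Lambda$ whose exponents depend only on $L$. Put $a_0=1/(RT)$, so that $n_0\approx\Omega_0^2a_0^2$. Induction on $j$ gives

$$a_j\approx\frac1{RT\delta^j},\qquad \Omega_j^2a_j^2\approx n_{j-1}\,k^\epsilon\rho\,\delta^{j-L},\qquad n_j\approx\Omega_j^2a_j^2.$$

The first two relations follow by substitution. Since $\rho\delta^{j-L}\ge1$, the second gives $\Omega_j^2a_j^2\ge n_{j-1}\ge1$ for small $\eta$, and the third follows.

Next, $1/(RT\delta^j)\le k^{-(1-\beta L)/2}$, so $a_j\le1$ for small $\eta$. Multiplying the ratios $n_j/n_{j-1}$ yields

$$n_{L-1}\approx\frac{k^{1+\epsilon(L-1)}}{\rho^2},\qquad \Omega_{L-1}\approx\frac{\sqrt{n_{L-1}}}{a_{L-1}}\approx k^{\epsilon(L+1)/2}\,\frac pT.$$

For small $\epsilon$, and then small $\eta$, we obtain $n_j\le n_{L-1}\le K$ and $\Omega_{L-1}\ge\Lambda p/T$.

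Apply Lemma 2, followed by Theorem 3 for $j=L-1,\dots,1$, with new pools each time. This uses at most $2KL\le k/2$ pools. Let $\mathbf w$ be the sum of the independent random vectors from these rounds. ∎

## IV. CONCLUSION

In the regime of Corollary 1, a stable polynomial threshold feature needs degree $Rk^{3/2+o(1)}$, and every dictionary with the block RIP attains this. Neither learning the dictionary nor raising the order of the statistic moderately gives the worst-case guarantee of iterative recovery at near-linear rates.

No matching construction is given for fixed $\beta>0$, so the exponents in (2) are proved optimal only as $\beta\to0$. The converse also uses $N>k^2$ and weak interferers. The degree needed for denser spectra, or for signals whose nonzero blocks are all strong, is not determined here.

## APPENDIX A
## PROOF OF THEOREM 1

Decreasing $\epsilon$ strengthens the theorem, so we may assume that Lemma 3 applies, with $\eta<1/12$. Suppose that a feature of degree at most $Rk^{\alpha_L(\beta)-\epsilon}$ has margin $\gamma$. With $I$ and $\mathbf w$ from Lemma 3, define

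$$\bar F=\tfrac12\,\mathbb E(f_1-f_2)(\cdot+\mathbf w).$$

Let $P$ be the union of the pools outside $I$, so that $|P|\ge N/3$. Consider the points

$$\mathbf y=\frac{t\mathbf b_1+(1-t)\mathbf b_2}R+\sum_{l\in P}\xi_l\mathbf b_l,\qquad 0\le t\le1,\quad|\xi_l|\le1,\tag{9}$$

with at most $k/4$ nonzero $\xi_l$. Each satisfies $\mathbf y+Y_I\subset\mathbf D\mathcal X$. Lemma 3, applied to the translate by $\mathbf y$, gives

$$\|\nabla^r\bar F(\mathbf y)\|\le\Omega_0^r\quad(r\le\Lambda),\qquad\Omega_0=RT/\Lambda.$$

The margin gives $\bar F(\mathbf y)\ge\gamma/2$ at $t=1$ and $\bar F(\mathbf y)\le-\gamma/2$ at $t=0$. We now vary $t$ while additional weak users cancel the change.

Set $q=\lfloor\Lambda\rfloor$ and $s=q/(e^2\Omega_0)$. Since $T\ge k^{1/4}$, we have $qs\le1$. Let $\theta$ represent $\mathbf b_1-\mathbf b_2$ in $P$, as in (4). Define a signed measure on pairs $(l,\xi)$ by

$$\nu(\{l\},d\xi)=\frac{\theta(\mathbf b_l)}{R|P|}\,\pi_{q,s}(d\xi).$$

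By (4), $\lambda:=\|\nu\|\le Ck/\Lambda$. The variation $\lambda_l$ carried by index $l$ is at most $CMT/(\Lambda|P|)\le1$.

Let $X_t$ be a Poisson process of pairs with intensity $|\nu|-t\nu$. Since $\pi_{q,s}$ has mass zero, the intensity at index $l$ is $\lambda_l$ for every $t$.

Call a configuration *admissible* if it has at most $k/4$ pairs and at most $q$ at each index. Adding its amplitudes at each index gives a point (9). Let $H_t(X)$ be the value of $\bar F$ at that point, and put $H_t(X)=0$ for inadmissible $X$.

Define $\psi(t)=\mathbb EH_t(X_t)$. Differentiating the Poisson law gives

$$\psi'(t)=\mathbb E\Big[(\partial_tH_t)(X_t)-\int H_t\big(X_t+(l,\xi)\big)\,d\nu(l,\xi)\Big].\tag{10}$$

Suppose that $X_t$ stays admissible after the addition of any one pair. By (4) and (6), the bracket in (10) has absolute value at most

$$\frac{4\sqrt M}R\cdot\frac qs\cdot\frac{(s\Omega_0)^q}{q!}\le ke^{-q}.$$

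Otherwise it has absolute value at most $2\Omega_0/R+\lambda\le k$. This case has probability at most

$$\mathbb P\{\operatorname{Poisson}(\lambda)\ge k/5\}+\sum_l\frac{\lambda_l^q}{q!}\le e^{-k/5}+\frac k{q!}\le e^{-q}.$$

Thus $|\psi'|\le2ke^{-q}$. On the other hand, $\psi(1)-\psi(0)\ge\gamma(1-e^{-q})$. It follows that

$$\gamma\le4ke^{-q}<\exp(-k^{\eta/2}).$$

The theorem holds with $c=\eta/2$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Let $Z_i$ be the set of noiseless measurements for which block $i$ is strong. By the block RIP, a noiseless measurement with block $i$ idle is at distance at least $0.7/R$ from $Z_i$.

Define $g_i(\mathbf y)$ to be $3/4$ when $\operatorname{dist}(\mathbf y,Z_i)\le0.1/R$, to be $-3/4$ when this distance is at least $0.6/R$, and to be affine in the distance in between. This function is $3R$-Lipschitz. All noisy measurements lie in the ball $\|\mathbf y\|_2\le2\sqrt k$, so it suffices to approximate $g_i$ there within $1/4$. We give the Jackson-type argument.

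The probability density $\kappa(t)=\frac3{2\pi}(\sin t/t)^4$ has mean zero and variance $3/4$. It is entire and satisfies $|\kappa(t+\mathrm is)|\le Ce^{4|s|}/(1+t^4)$. With $W=24R\sqrt m$, set

$$G(\mathbf z)=\int_{\mathbb R^m}g_i(\mathbf y)\prod_{j=1}^mW\kappa\big(W(z_j-y_j)\big)\,d\mathbf y.$$

On $\mathbb R^m$ we have $|G-g_i|\le3R\sqrt m/W=1/8$. The function $G$ is entire, and $|G(\mathbf z)|\le C^m\exp(4W\|\operatorname{Im}\mathbf z\|_1)$. Hence

$$|G(\zeta\mathbf y)|\le\exp(CRm\sqrt k)\qquad(|\zeta|\le2,\ \|\mathbf y\|_2\le2\sqrt k).$$

By Cauchy's estimate in $\zeta$, the Taylor polynomial of $G$ of degree $p$ has error at most $2^{-p}\exp(CRm\sqrt k)$ on the ball. This is at most $1/8$ for some $p=O(Rm\sqrt k)$. ∎

## APPENDIX C
## PROOF OF PROPOSITION 1

Choose distinct reals $z_j$ and measure $\sum_jz_j^r\mathbf x[j]$ for $0\le r\le2k$. Put $\mathbf v_j=(1,z_j,\dots,z_j^k)^T$. Let $s>0$ be the least singular value among matrices whose columns are at most $k+1$ distinct $\mathbf v_j$.

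For $1\le t\le d$, the Hankel matrix $\mathbf H_t=\sum_j\mathbf x[j]_t\mathbf v_j\mathbf v_j^T$ is linear in the measurements. Define

$$\mathbf C=\frac{s^4}{2R^2}\mathbf I+\sum_t\mathbf H_t^2,\qquad f_i=\det(\mathbf C)\Big(\frac{2R^2}{s^2}-\mathbf v_i^T\mathbf C^{-1}\mathbf v_i\Big).$$

Each $f_i$ is a polynomial of degree at most $2k+2$.

If block $i$ is strong, then $\sum_t\|\mathbf H_t\mathbf u\|_2^2\ge s^2R^{-2}(\mathbf v_i^T\mathbf u)^2$ for all $\mathbf u$. Hence $\mathbf v_i^T\mathbf C^{-1}\mathbf v_i\le R^2/s^2$, and $f_i>0$.

If block $i$ is idle, then $\mathbf v_i$ has a component of norm at least $s$ orthogonal to all occupied $\mathbf v_j$. Every $\mathbf H_t$ annihilates this component. Hence $\mathbf v_i^T\mathbf C^{-1}\mathbf v_i\ge2R^2/s^2$, and $f_i\le0$. ∎

## APPENDIX D
## PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1:* We first obtain the reweighting of [13]. For $\tau>0$, minimize

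$$\ln\det\mathbf S-\frac{2M}N\sum_l\ln u_l,\qquad \mathbf S=\tau\mathbf I+\sum_lu_l\mathbf a_l\mathbf a_l^T,$$

over $\mathbf u\in(0,1]^N$. The minimum is attained because the objective diverges when some $u_l\to0$.

At the minimum, $u_l\mathbf a_l^T\mathbf S^{-1}\mathbf a_l\le2M/N$, with equality if $u_l<1$. The left sides sum to at most $m\le M$, so at least $N/2$ of the $u_l$ equal one. Also, $u_l\mathbf a_l\mathbf a_l^T\preceq(2M/N)\mathbf S$. These two properties survive along a convergent subsequence as $\tau\to0$.

In the limit, set $w_l=\sqrt{u_l}$ and give $V$ the inner product $\frac N{2M}\mathbf y^T\mathbf S^\dagger\mathbf z$. Then

$$\|\mathbf b_l\|\le1,\qquad\sum_l\mathbf b_l\otimes\mathbf b_l=\frac N{2M}\mathbf I.$$

Assign the indices independently and uniformly to $k$ classes. We use the matrix Chernoff bound [18]. If independent positive semidefinite matrices of dimension at most $M$ and norm at most one have expected sum $\lambda\mathbf I$, then their sum has spectrum in $[0.9\lambda,1.1\lambda]$ except with probability $2Me^{-\lambda/300}$.

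Here $\lambda=N/(2Mk)\ge\frac12\ln^2k$. With positive probability, all classes therefore satisfy this spectral bound and have sizes in $[0.9N/k,1.1N/k]$. This gives (3). Keep $k-2$ classes that avoid indices 1 and 2. ∎

*Proof of Lemma 2:* Fix $\mathbf y\in Y_I$ and unit vectors $\mathbf z_1,\dots,\mathbf z_r$, with $1\le r\le K$. Choose disjoint groups $G_1,\dots,G_r\subset I'$ of size $g=\lfloor K/r\rfloor\ge K/(2r)$.

In (4) we have $\mathbb E|\theta|\le2\sqrt M$. For each $i\in G_v$, there is therefore a random vector $\mathbf u_i$, equal to zero or a signed atom of pool $i$, with mean $\mathbf z_v/(2\sqrt M)$. Take these vectors independent and set

$$\Phi(\mathbf t)=\mathbb EF\Big(\mathbf y+\sum_{v=1}^rt_v\sum_{i\in G_v}\mathbf u_i\Big).$$

This polynomial has degree at most $p$ and is bounded by one on the cube. Its mixed derivative at zero is $(g/(2\sqrt M))^r\partial_{\mathbf z_1}\cdots\partial_{\mathbf z_r}F(\mathbf y)$. By (7),

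$$|\partial_{\mathbf z_1}\cdots\partial_{\mathbf z_r}F(\mathbf y)|\le(4ep\sqrt M/K)^r\le(\Lambda p/T)^r.\qquad∎$$

## APPENDIX E
## PROOF OF THEOREM 3

Put $\ell=\lceil\ln k\rceil$ and $\omega=2\ell^2$, and note that $\ln M\le2\ell$. The next lemma limits the number of amplitudes whose high moments can influence $F$ jointly.

**Lemma 4:** Let $\sigma$ be a signed measure on $[-s,s]$, with $s\le1$ and $\|\sigma\|\le1$, that annihilates polynomials of degree below $\omega$. Let $Q\ge\max\{1,\Omega^2s^2\}$, let $G$ consist of $h\ge Q$ pools, and let $F\in\mathcal F(G,\Omega,h\omega)$. For independent uniform atoms $\mathbf b^{(i)}$ of these pools,

$$\mathbb E\Big|\int F\Big(\sum_{i\in G}\xi_i\mathbf b^{(i)}\Big)\prod_{i\in G}d\sigma(\xi_i)\Big|\le\Big(\frac{16Q}M\Big)^h.\tag{11}$$

*Proof:* The integral is always at most one in absolute value, so assume $Q\le M$.

Scan the atoms in order. Let $\mathbf A$ be the sum of $\mathbf b\otimes\mathbf b$ over those accepted so far, and accept the next atom $\mathbf b$ if

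$$\langle\mathbf b,e^{\mathbf A}\mathbf b\rangle\le Q^{-1}\operatorname{tr}e^{\mathbf A}.$$

By (3), the conditional probability of rejection is at most $Q/M$. The Golden–Thompson inequality and $e^{\mathbf b\otimes\mathbf b}\preceq\mathbf I+2\,\mathbf b\otimes\mathbf b$ show that an acceptance multiplies $\operatorname{tr}e^{\mathbf A}$ by at most $1+2/Q$. At the end,

$$\|\mathbf A\|\le\ln M+2h/Q\le4\ell h/Q.$$

If $q$ is the number of accepted atoms, then

$$\mathbb P\{q<h/\ell\}\le2^h(Q/M)^{h-h/\ell}\le(2e^2Q/M)^h.\tag{12}$$

Now suppose $q\ge h/\ell$, and call the accepted atoms $\mathbf c_1,\dots,\mathbf c_q$. For complex $\zeta_i$ of modulus one, $\|\sum_i\zeta_i\mathbf c_i\|^2\le q\|\mathbf A\|$. Evaluate the symmetric form $\nabla^{q\omega}F$ on $q\omega$ copies of this vector. Splitting each copy into real and imaginary parts bounds the value by $(\Omega\sqrt{2q\|\mathbf A\|})^{q\omega}$ on $Y_G$. Extracting the coefficient of $\prod_i\zeta_i^\omega$ gives

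$$|\partial_{\mathbf c_1}^\omega\cdots\partial_{\mathbf c_q}^\omega F|\le\frac{(\omega!)^q}{(q\omega)!}\big(\Omega\sqrt{2q\|\mathbf A\|}\big)^{q\omega}.$$

In each accepted variable, apply the Taylor bound $|\int\varphi\,d\sigma|\le(s^\omega/\omega!)\max|\varphi^{(\omega)}|$. The absolute value of the integral in (11) is then at most

$$\Big(\frac{e\Omega s\sqrt{2\|\mathbf A\|/q}}\omega\Big)^{q\omega}\le\Big(\frac{8\ell}\omega\Big)^{q\omega}\le e^{-2\ell h}\le M^{-h}.$$

Adding (12) proves the lemma. ∎

We now prove Theorem 3.

*1) The interference.* Set $J=\lceil\log_2(\Omega a)\rceil$, $s_j=2^{-j}a$ and $\pi_j=\pi_{\omega,s_j}$. Since $\Omega a\le\sqrt k$, we have $J+1\le\ell$. Also, $1/2<\Omega s_J\le1$. With $\pi_{-1}=0$, define

$$\sigma_j=\frac{s_j}{4\omega\ell}(\pi_j-\pi_{j-1}),\qquad0\le j\le J.$$

Each $\sigma_j$ has mass zero and variation at most $1/(2\ell)$. For $j\ge1$, it is supported on $[-2s_j,2s_j]$ and annihilates polynomials of degree below $\omega$.

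Complete $\sum_j|\sigma_j|$ to a probability measure $\mu$ by adding mass at zero. The added mass is at least $1/2$. For a uniform atom $\mathbf b$ of pool $i$, write

$$\mathcal P_i[\phi,\sigma]F(\mathbf y)=\mathbb E\,\phi(\mathbf b)\int F(\mathbf y+\xi\mathbf b)\,d\sigma(\xi).$$

Put $\mathcal A_i=\mathcal P_i[1,\mu]$ and $\mathcal A_U=\prod_{i\in U}\mathcal A_i$. The required averaging operator is $\mathcal A=\mathbb E\mathcal A_U$, where $U$ is a uniform $K$-subset of $I'$. The bound for derivatives of order zero is immediate.

*2) A composition rule.* All operators below commute with translations and derivatives and do not increase degree. Say that $\mathcal T$ has *size $(B,u)$ on $G$* if $|\mathcal TF(0)|\le B$ for all $F\in\mathcal F(G,\Omega,u)$.

If $\mathcal T,\mathcal T'$ have sizes $(B,u),(B',u')$ on disjoint sets $G,G'$, then $\mathcal T\mathcal T'$ has size $(BB',u+u')$ on $G\cup G'$. To see this, take $F\in\mathcal F(G\cup G',\Omega,u+u')$, $\mathbf y\in Y_G$ and $r\le u$. For unit directions,

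$$\Omega^{-r}\partial_{\mathbf z_1}\cdots\partial_{\mathbf z_r}F(\mathbf y+\cdot)\in\mathcal F(G',\Omega,u').$$

Hence $\mathcal T'F/B'\in\mathcal F(G,\Omega,u)$, which proves the rule.

After translating by a point of $Y_I$, it suffices to show that $\partial_{\mathbf z_1}\cdots\partial_{\mathbf z_r}\mathcal A$ has size $(\Omega'^r,n)$ on $I'$, for unit vectors $\mathbf z_v$ and $1\le r\le n'$.

*3) Decomposing the derivatives.* Choose a uniform $(K+r)$-subset $U'$ of $I'$. Inside it, choose uniformly $r$ disjoint groups $G_v$ of size $g=\lfloor K/r\rfloor$. Deleting one uniform element from each group leaves a uniform $K$-subset of $I'$. Therefore

$$\partial_{\mathbf z_1}\cdots\partial_{\mathbf z_r}\mathcal A=\mathbb E\Big[\mathcal A_{U'\setminus\bigcup_vG_v}\prod_{v=1}^r\Big(\frac1g\sum_{i\in G_v}\partial_{\mathbf z_v}\mathcal A_{G_v\setminus\{i\}}\Big)\Big].\tag{13}$$

Fix these sets. The first operator in the bracket has size $(1,0)$.

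For $i\in G_v$, let $\theta_i$ represent $\mathbf z_v$ in pool $i$, as in (4). Define

$$\Theta=\sqrt{\frac{Mp}{\Omega^2a}},\qquad\theta_i'=\theta_i\mathbf 1\{|\theta_i|\le\Theta\},\qquad\mathbf e_i=\mathbb E(\theta_i-\theta_i')(\mathbf b)\,\mathbf b.$$

Telescoping over the scales gives

$$\partial_{\mathbf z_v}=\partial_{\mathbf e_i}+\sum_{j=0}^J\frac{4\omega\ell}{s_j}\mathcal P_i[\theta_i',\sigma_j]+\Big(\mathbb E\,\theta_i'(\mathbf b)\partial_{\mathbf b}-\mathcal P_i[\theta_i',\pi_J]\Big).\tag{14}$$

Substitution in (13) produces $(J+3)^r$ terms. In each term, every group is assigned one of the $J+3$ types of summand in (14). We bound the factors by type.

*4) Large coefficients.* Suppose that $h\ge1$ groups have type $\partial_{\mathbf e_i}$. By (4), $\mathbb E|\theta_i-\theta_i'|\le4M/\Theta$. Hence some random $\mathbf u_i$, equal to zero or a signed atom of pool $i$, has mean $\Theta\mathbf e_i/(4M)$. Set

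$$\mathcal A_i(t)F=\mathcal A_iF+\tfrac12\big(\mathbb EF(\cdot+t\mathbf u_i)-F\big).$$

For $|t|\le1$ this is a probability average of shifts in $Y_{\{i\}}$, because $\mu(\{0\})\ge1/2$. Taking the product over the $h$ groups, define

$$\Phi(\mathbf t)=\Big(\prod_v\prod_{i\in G_v}\mathcal A_i(t_v)\Big)F(0).\tag{15}$$

This polynomial has degree at most $p$ and is bounded by one on the cube. By (7), the product of the $h$ factors has size

$$\Big(\Big[\frac{8eMp}{\Theta gh}\Big]^h,\ 0\Big).\tag{16}$$

*5) The largest scale.* Consider one group $G$ of type $j=0$. Its factor averages the shift by $\sum_{i\in G}\xi_i\mathbf b^{(i)}$, with independent uniform atoms and $\xi_i\sim\mu$, against the weight

$$\frac{4\omega\ell}{ag}\sum_{i\in G}\theta_i'(\mathbf b^{(i)})\frac{d\sigma_0}{d\mu}(\xi_i).$$

The summands are independent and centered, with variance at most $4M$. By the Cauchy–Schwarz inequality, the factor has size

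$$\Big(\frac{8\omega\ell\sqrt M}{a\sqrt g},\ 0\Big).\tag{17}$$

*6) The finer scales.* Suppose that $h\ge1$ groups have a given type $j\ge1$. Put $Q=\lceil4\Omega^2s_j^2\rceil\le8\Omega^2s_j^2$ and $H=44Q$. Let $F$ have the derivative bounds up to order $\omega\max\{h,H\}$. Define $\Phi$ by (15), now with

$$\mathcal A_i(t)=\mathcal A_i+t\,\mathcal P_i[\theta_i'/\Theta,\sigma_j].$$

For $|t|\le1$ these are probability averages, since $|\sigma_j|\le\mu$ and $\sigma_j$ has mass zero.

Fix a sign vector $\mathbf t$ and let $\varphi(\lambda)=\Phi(\lambda\mathbf t)$, so that $|\varphi|\le1$ on $[-1,1]$. Its derivative of order $q$ is a sum of at most $K^q$ terms. In each term, $q$ distinct pools carry $\sigma_j$ with weights bounded by one, and the other pools carry probability averages. Lemma 4 and $K\le M$ give

$$\max_{[-1,1]}|\varphi^{(q)}|\le(16Q)^q\qquad(Q\le q\le\max\{h,H\}).\tag{18}$$

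If $h\ge H$, this bounds $|\varphi^{(h)}(0)|$ directly. If $h<H$, the Taylor polynomial of $\varphi$ of degree $H-1$ is bounded on $[-1,1]$ by

$$1+(16Q)^H/H!\le2,$$

and (5) gives $|\varphi^{(h)}(0)|\le2H^h$. In both cases, $|\varphi^{(h)}(0)|\le(88Q)^h$.

Apply (7) and restore the normalization $4\omega\ell\Theta/(s_jg)$ for each group. Since $Q/s_j\le8\Omega^2a$, the product of the $h$ factors has size

$$\Big(\Big[\frac{C\omega\ell\,\Theta\Omega^2a}{gh}\Big]^h,\ \omega(h+44Q)\Big).\tag{19}$$

*7) The remainder.* By (6) and $\Omega s_J\le1$, a factor of the last type has size $(\Theta\Omega/(\omega-1)!,\omega)$. Since $\Omega a\ge1$ and $(\omega-1)!\ge K$, it also has size

$$(\Theta\Omega^2a/K,\ \omega).\tag{20}$$

*8) Combining the bounds.* Apply the composition rule to (16), (17), (19) and (20). The total derivative order needed is at most $C\omega(r+\Omega^2a^2)\le n$.

If $h_\tau$ groups have type $\tau$, concavity of the logarithm gives

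$$\prod_{h_\tau>0}(r/h_\tau)^{h_\tau}\le(J+3)^r.$$

Use $g\ge K/(2r)$, sum the $(J+3)^r$ terms, and average in (13). The resulting bound is the $r$-th power of

$$C\omega\ell^3\max\Big\{\frac{\sqrt{Mr/K}}a,\ \frac{\Theta\Omega^2a}K,\ \frac{Mp}{\Theta K}\Big\}.$$

By the choice of $\Theta$, the last two entries both equal $\Omega\sqrt{Mpa}/K$. Since $K\ge k/(5L)$ and $\omega\ell^3=O(\ln^5k)$, the displayed quantity is at most $\Omega'$ for large $k$. ∎

## REFERENCES

[1] L. Lu, W. Xu, Y. Wang, and Z. Tian, "Supervised dictionary learning for block threshold feature in compressive spectrum sensing," *IEEE Trans. Cogn. Commun. Netw.*, vol. 8, no. 4, 2022.

[2] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, 2009.

[3] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 56, no. 4, 2010.

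[4] Z. Ben-Haim and Y. C. Eldar, "Near-oracle performance of greedy block-sparse estimation techniques from noisy measurements," 2010, arXiv:1009.0906.

[5] W. U. Bajwa and D. G. Mixon, "Group model selection using marginal correlations: The good, the bad and the ugly," 2012, arXiv:1210.2440.

[6] D. Cohen and Y. C. Eldar, "Sub-Nyquist sampling for power spectrum sensing in cognitive radios: A unified approach," *IEEE Trans. Signal Process.*, vol. 62, no. 15, 2014.

[7] C. W. Lim and M. B. Wakin, "Compressive temporal higher order cyclostationary statistics," 2014, arXiv:1410.7967.

[8] N. Garg, J. Kleinberg, and K. Peng, "How many features can a language model store under the linear representation hypothesis?" 2026, arXiv:2602.11246.

[9] Z. Chen, J. Li, K. Tian, and Y. Zhu, "Separating oblivious and adaptive models of variable selection," 2026, arXiv:2602.16568.

[10] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," 2020, arXiv:2008.02269.

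[11] D. J. Newman and H. S. Shapiro, "Jackson's theorem in higher dimensions," in *On Approximation Theory*. Birkhäuser, 1964.

[12] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, vol. 57, no. 8, 1969.

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[14] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, vol. 4, 1994.

[15] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[16] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, no. 3, 2002.

[17] I. P. Natanson, *Constructive Function Theory*, vol. I. Ungar, 1964.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
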